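# From Sentences to Reviews: Sample Complexity, up to Constants in the Exponent, of Every Bounded Count Statistic in the Human–AI Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture model can estimate the fraction of AI-generated sentences in a corpus even when no sentence can be classified reliably. That fraction does not say whether a few documents use AI heavily or many use it lightly. We determine what it costs to find out.

In our model a document has $L$ sentences, and an arbitrary unknown law decides which are AI-generated. The sentences are then drawn independently from known human and AI distributions at total variation distance at most $\tau<1$. For every such pair, and every $[0,1]$-valued function of a document's number of AI sentences, we characterize the number $n^*$ of documents needed to estimate the function's mean within $\delta$. Our bounds on $\log(n^*/\delta)$ match up to a constant factor in $\delta$ and a multiplicative constant depending only on $\tau$. The answer is a *local approximate degree*: the degree of polynomial needed to approximate the function on intervals whose size is set by Fisher information. A single maximum likelihood fit attains all the upper bounds simultaneously, at an extra factor of $L\log(2nL)$ in sample size.

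As consequences, estimating the share of documents that are at least half AI-generated needs $\exp(\Omega(L))$ documents. For a fixed pair with finite Kullback–Leibler divergence from AI to human text, even the share containing any AI sentence needs superpolynomially many.

## 1 Introduction

Many measurements of large language model (LLM) use rest on one observation: evidence too weak to classify a sentence can still be averaged over a corpus. Liang et al. (2024) turned this into a method. They modeled review sentences as draws from a mixture $(1-\alpha)P+\alpha Q$ of human and AI text, and estimated $\alpha=10.6\%$ for *ICLR* 2024.

That figure is compatible with one review in ten being generated outright. It is also compatible with nearly every review containing two or three generated sentences. These situations call for different responses from a conference, and Liang et al. caution that their estimate is not evidence of the first. What share of reviews contain any AI text? What share are mostly AI text? Does aggregation help with these questions as much as it helps with the mean?

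We answer these questions in the sentence-level mixture model, with $P$ and $Q$ known and not mutually singular, and with sentences independent given their authorship (Section §3.1). We assume nothing about which sentences a reviewer hands to the LLM.

One rule covers every bounded statistic of the per-review count. Measure distances between counts in single-review standard errors. Then $e^{\Theta(R)}$ reviews suffice when the statistic is close to a polynomial of degree $O(R)$ on every interval of length $\sqrt R$. They are necessary when this fails on even one interval (Section §4.1). The text distributions enter only through the Fisher information of the original mixture.

In summary, **our contributions** are:

1. We characterize the sample complexity of every bounded count statistic, up to constants in the exponent and the accuracy (Theorem 4.1). The constants do not depend on the statistic, the review length or the vocabulary. One likelihood fit nearly attains all of these bounds (Theorem 4.2).
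2. We evaluate the characterization for sharp and tolerant cutoffs (Sections §4.2 and §4.3). We also give polynomially related bounds on the log sample complexity of arbitrary yes/no properties of the authorship pattern, assuming finite $\chi^2$-divergences (Section §4.4).

> **Box 1: Summary of Main Findings**
>
> These statements concern the model of Section §3.1, with fixed $P,Q$, accuracy $1/3$, and reviews of $L$ sentences.
>
> 1. **Majority use.** The share of reviews that are at least half AI-generated costs $\exp(\Theta(L))$ reviews.
> 2. **Any use.** The share with at least one AI sentence costs $L^{\omega(1)}$ reviews if $\mathrm{KL}(Q\|P)<\infty$. Every rate $\exp(\Theta(L^\beta))$ with $0<\beta\le1/3$ occurs for some pair.
> 3. **Limited gain from pooling.** Near $50\%$ use, $n$ reviews resolve a cutoff only about $\sqrt{\log n}$ times more finely than one review does, until the tolerance shrinks to a constant number of sentences.
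> 4. **Arbitrary policies.** If both $\chi^2$-divergences are finite, the log sample complexity of any yes/no property of the authorship pattern is polynomially related to its sensitivity.

## 2 Related Work

**Corpus-level monitoring.** Liang et al. (2024) prove an $n^{-1/2}$ error bound for the mixing weight with known $P$ and $Q$, under a separation condition. Their document-level variant assigns each review to one of two classes. Later empirical studies report shares of assisted documents (Holzwarth et al., 2026; Saad & Ting, 2026), and Chai & Wang (2026) study the watermarked proportion of a text. We study the distribution of use across documents without restricting its form.

**Population recovery.** The closest work estimates the probability of one string from noisy copies of random strings (Dvir et al., 2012; Moitra & Saks, 2013). In our terms, this is the share of reviews with no AI sentence. Polyanskiy, Suresh & Wu (2017) and De, O'Donnell & Servedio (2017) found its complexity for two kinds of noise. It is polynomial in $1/\delta$ for erasures and $\exp(\Theta(L^{1/3}\log^{2/3}(1/\delta)))$ for bit flips. Flammia & O'Donnell (2021) and O'Donnell & Sharma (2025) treat further specific channels.

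Polyanskiy et al. also show that a linear program governs the risk of any linear functional on finite alphabets. They evaluate it in their two cases by complex analysis. Theorem 4.1 can be read as evaluating that problem, at the level of exponents, for all bounded count statistics and all pairs with overlapping distributions. To our knowledge no such evaluation was known. It recovers the orders of the two exponents above, but not the exact erasure exponent or the dependence on vanishing noise.

**Polynomial methods.** Pairing polynomial approximation with moment matching is a standard approach to functional estimation (Lepski et al., 1999; Wu & Yang, 2016). Working on local intervals follows Han, Jiao & Weissman (2018). Tian et al. (2017) and Vinayak et al. (2019) use polynomial approximation to learn a population of coin biases in Wasserstein distance. Our orthogonal expansion is of the kind used by Han & Niles-Weed (2024) for permutation mixtures. Our main additions are a bound on that expansion which is uniform in the count (Lemma B.1), and a way to join local polynomials with no loss in the number of intervals (Proposition C.4).

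## 3 Method

### 3.1 Notation & Problem Statement

Let $P\ne Q$ be known distributions of human and AI sentences on any measurable space, with densities $p,q$. Fix $\tau<1$ and assume $\mathrm{TV}(P,Q)\le\tau$.

A *review* is generated in two steps. First, a hidden *authorship pattern* $z\in\{0,1\}^L$ is drawn from an arbitrary unknown law $\mathcal D$. Then the sentences $X_1,\dots,X_L$ are drawn independently, from $P$ where $z_i=0$ and from $Q$ where $z_i=1$. We observe $n$ independent reviews. Write $|z|=\sum_i z_i$, and write $\mathbb E_z$ for expectation given $z$.

A *count statistic* is a function $F:\{0,\dots,L\}\to[0,1]$. Let $n^*(F,\delta)$ be the least $n\ge1$ for which some estimator is within $\delta$ of $\mathbb E_{\mathcal D}F(|z|)$ with probability at least $3/4$, for every $\mathcal D$. The choice $F(k)=k/L$ gives the sentence fraction $\alpha$.

Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $\tau$, and may change between occurrences. We write $\log_+x=\max\{0,\log x\}$.

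### 3.2 Overview of the Approach

For $0<\alpha<1$ and $0<t<L$, put
$$p_\alpha=(1-\alpha)p+\alpha q,\qquad I(\alpha)=\int\frac{(q-p)^2}{p_\alpha},\qquad \sigma(t)=\sqrt{\frac{L}{I(t/L)}}.$$
Here $I$ is the Fisher information of the sentence mixture. The quantity $\sigma(t)$ is the Cramér–Rao standard error for estimating $t$ from $L$ draws from $p_{t/L}$.

A *window* is a closed interval $W\subseteq[0,L]$. Its *Fisher length* is
$$\operatorname{len}(W)=\int_W\frac{dt}{\sigma(t)}.$$
The total length $\Lambda=\operatorname{len}([0,L])$ satisfies $\Lambda^2\asymp L\,I(1/2)$ by Lemma A.1.

Let $\deg_\delta(F;W)$ be the least degree of a real polynomial within $\delta$ of $F$ at every integer in $W$. It is $0$ if $W$ contains no integer. Set $K=8/(1-\tau)$.

**Definition 3.1.** The *local degree* $R(F,\delta)$ is the least integer $R\ge\log(1/\delta)$ such that
$$\deg_\delta(F;W)\le KR\quad\text{for every window }W\text{ with }\operatorname{len}(W)^2\le R.$$
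With $d=\deg_\delta(F;[0,L])$, define
$$\Gamma(F,\delta)=R(F,\delta)+d\,\log_+\frac{d}{K\Lambda^2}.$$

The second term vanishes unless a whole review carries little information compared with the degree of $F$.

### 3.3 MLE Framework

Let $f_k$ be the density of a review whose pattern is uniform on $\{z:|z|=k\}$. Then
$$\prod_{i=1}^L\big(p(x_i)+\zeta\, q(x_i)\big)=\sum_{k=0}^L\binom Lk f_k(x)\,\zeta^k,$$
so all the values $f_k(x)$ can be computed in $O(L^2)$ arithmetic operations. For weights $\nu$ on $\{0,\dots,L\}$, put $f_\nu=\sum_k\nu_kf_k$. Given reviews $x^{(1)},\dots,x^{(n)}$, let $\hat\pi$ maximize the concave function
$$\mathcal L(\nu)=\sum_{i=1}^n\log f_\nu(x^{(i)})$$
over probability vectors. It estimates the law $\pi$ of $|z|$, whether or not $\mathcal D$ is permutation invariant.

## 4 Results

All results assume the model of Section §3.1. The proofs are in the appendices.

### 4.1 The Cost of Every Count Statistic

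**Theorem 4.1.** *For every $L\ge1$, every count statistic $F$ and every $0<\delta\le1/3$,*
$$c\,\Gamma(F,\delta)\ \le\ \log\frac{n^*(F,\delta)}{\delta}\ \le\ C\,\Gamma(F,\delta/8).$$

The estimator in the upper bound is built for the given $F$. The likelihood fit needs no such tuning.

**Theorem 4.2.** *For every $\mathcal D$, the following holds with probability at least $3/4$. Simultaneously for all count statistics $F$ and all $0<\delta\le1/3$ satisfying*
$$n\ge L\log(2nL)\exp\big(C\,\Gamma(F,\delta/16)\big),$$
*we have $\big|\sum_k(\hat\pi_k-\pi_k)F(k)\big|\le\delta$.*

### 4.2 Sharp Cutoffs

Put $\varphi(\alpha)=\alpha I(\alpha)$. The next result covers the events "at least $m$ AI sentences" and "exactly $m-1$ AI sentences".

**Corollary 4.3.** *Let $1\le m\le L/2$, and let $F$ be $\{0,1\}$-valued with $F(m-1)\ne F(m)=\dots=F(L)$. Let $e^{-L/2}\le\delta\le1/3$ and $a=m+\log(1/\delta)$. Let $y$ be the largest number in $(0,L/2]$ with $y\,\varphi(y/L)^2\le a$. Then*
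$$\log\frac{n^*(F,\delta)}{\delta}\asymp\sqrt{ay}\;\log\Big(2+\frac{a}{y\,\varphi(y/L)^2}\Big).$$
*For $m=\lfloor L/2\rfloor$, this is of order $L\log(2+1/I(1/2))$. For fixed $P,Q,m,\delta$ and sufficiently large $L$, it takes the following values.*

| Condition on the pair | $\log(n^*/\delta)$ |
|---|---|
| $Q(p=0)=s>0$ | $\asymp a/s$ |
| $Q(q/p>T)\asymp T^{-\gamma}$ for large $T$, with $0<\gamma<1$ | $\asymp a^{\frac{1+\gamma}{1+2\gamma}}L^{\frac{\gamma}{1+2\gamma}}$, with constants depending on $P,Q$ |
| $\chi^2(Q\Vert P)<\infty$ | $\asymp\big(a^2L/\chi^2(Q\Vert P)\big)^{1/3}$ |
| $\mathrm{KL}(Q\Vert P)<\infty$ | $\omega(\log L)$ |

Every $\gamma$ in the second row occurs. Take $P$ uniform on $(0,1)$ and $q(x)\propto x^{-1/(1+\gamma)}$.

Thus the cost of measuring light use is set by the upper tail of the likelihood ratio, that is, by rare and highly revealing sentences. Such sentences do not remove the exponential cost of measuring majority use.

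### 4.3 Cutoffs with a Tolerance

A monitor may be content to count borderline reviews fractionally.

**Corollary 4.4.** *Let $L$ be even, and let $b$ be an integer with $1\le b\le L/2$ and $b\,I(1/2)\ge1$. Let $F$ equal $0$ up to $L/2$, equal $1$ from $L/2+b$ on, and be linear in between. Then*
$$\log\big(3\,n^*(F,1/3)\big)\asymp1+\frac{\sigma(L/2)^2}{b^2}.$$

In this range, the finest tolerance supported by $n$ reviews is of order $\sigma(L/2)/\sqrt{\log n}$. By comparison, the error in the sentence fraction falls as $1/\sqrt n$.

### 4.4 Arbitrary Policies

A policy may depend on which sentences are generated. For example, it may allow AI in a summary but not in a recommendation. For $H:\{0,1\}^L\to\{0,1\}$, define $n^*(H,\delta)$ as before, with target $\mathbb E_{\mathcal D}H(z)$.

Let $\deg(H)$ be the degree of the multilinear polynomial equal to $H$. Let $\operatorname{sens}(H)$ be the maximum, over $z$, of the number of single-coordinate changes that alter $H(z)$.

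**Theorem 4.5.** *Suppose $\chi^2(Q\|P)$ and $\chi^2(P\|Q)$ are finite. There are $c,C>0$, depending only on $P,Q$, such that every nonconstant $H$ satisfies*
$$c\operatorname{sens}(H)^{1/3}\le\log\big(3\,n^*(H,1/3)\big)\le C\deg(H)\le C\operatorname{sens}(H)^2.$$

The last inequality is Huang's (2019) theorem that $\deg(H)\le\operatorname{sens}(H)^2$. By Corollary 4.3, any use attains the first bound and majority use attains the second, up to constants.

## 5 Discussion

The sentence fraction is cheap to estimate because it has degree one in the hidden labels. Theorem 4.1 shows how far that advantage extends. It survives for statistics that vary slowly on the scale of a single review's standard error, and finer detail has an exponential price. When an estimate of the share of assisted documents is more precise than these bounds allow, its precision must come from further assumptions about how people use LLMs.

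**Limitations.** The upper bounds require known $P$ and $Q$, a common review length, and conditional independence of sentences. The lower bounds carry over to any larger model. They are worst-case over $\mathcal D$, so restricting the authorship patterns can make estimation easier. Our constants are not optimized and deteriorate as $\tau\to1$, so we draw no numerical conclusion about any particular conference. For properties that depend on more than the count, Theorem 4.5 leaves a polynomial gap in the exponent.

## A Properties of the Fisher Length

Put $\lambda(\alpha)=\alpha(1-\alpha)I(\alpha)$. For $0<t<L$, put
$$t^*=\min\{t,L-t\},\qquad w_t(x)=1+|x-t|/t^*.$$

**Lemma A.1.**

*(a) We have $\lambda(\alpha)\le\tau$ and $\sigma(t)^2\ge t^*/2$. The function $\varphi$ is continuous and nondecreasing.*

*(b) For $0<x<L$, we have $\sigma(x)^2\le\sigma(t)^2w_t(x)$.*

*(c) The window $W$ with endpoints $t$ and $x\in[0,L]$ satisfies*
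$$\frac{|x-t|}{\sigma(t)\sqrt{w_t(x)}}\le\operatorname{len}(W)\le\frac{2|x-t|}{\sigma(t)}.$$
*In particular, $L\,I(1/2)/2\le\Lambda^2\le4L\,I(1/2)$.*

*Proof.* Substituting $p=p_\alpha-\alpha(q-p)$ and $q=p_\alpha+(1-\alpha)(q-p)$ gives
$$1-\lambda(\alpha)=\int\frac{pq}{p_\alpha}\ge\int\min\{p,q\}\ge1-\tau.$$
Hence $\sigma(t)^2\ge t(L-t)/L\ge t^*/2$.

Next, $p_\beta\ge\min\{\beta/\alpha,(1-\beta)/(1-\alpha)\}\,p_\alpha$. Therefore
$$\sigma(x)^2\le\sigma(t)^2\max\Big\{\frac xt,\frac{L-x}{L-t}\Big\}\qquad(0<x,t<L).$$
This gives the rest of (a), all of (b), and the lower bound in (c).

For $u<t$ it also gives $1/\sigma(u)\le\sqrt{t/u}/\sigma(t)$. Since $\int_x^t\sqrt{t/u}\,du\le2(t-x)$, the upper bound in (c) follows for $x<t$. The case $x>t$ is symmetric. Taking $t=L/2$ bounds $\Lambda$. ∎

## B Lower Bound on the Sample Size

Fix $0<\alpha<1$ and put $\xi_i=(z_i-\alpha)/\sqrt{\alpha(1-\alpha)}$. Let $\kappa_j(k)$ be the mean of $\xi_1\cdots\xi_j$ when $z$ is uniform on $\{|z|=k\}$. The mean of $z_1\cdots z_i$ is $\binom ki/\binom Li$, so $\kappa_j$ is a polynomial in $k$ of degree at most $j$. Put
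$$\Delta_k=\frac{(k-\alpha L)^2}{L\alpha(1-\alpha)}.$$

**Lemma B.1.** *For $0\le\mu<1$ and $k\in\{0,\dots,L\}$, with an absolute constant $C$,*
$$\sum_{j=0}^L\mu^j\binom Lj\kappa_j(k)^2\le\frac{C}{\sqrt{1-\mu}}\,e^{2\mu\Delta_k}.$$

*Proof.* Exchanging $0$ and $1$ if necessary, assume $\alpha\le1/2$. The sum equals $\mathbb E\prod_i(1+\mu\xi_i\xi_i')$ for independent $z,z'$ uniform on $\{|z|=k\}$. By symmetry we may fix $z$. Call the product $h(z')$. Its factors are positive because $\xi_i\xi_i'\ge-1$.

Let $\beta=k/L$, and let $B$ be the product Bernoulli$(\beta)$ law for $z'$. With $\bar\xi=L^{-1}\sum_i\xi_i$,
$$\mathbb E_Bh=\prod_i(1+\mu\xi_i\bar\xi)\le e^{\mu L\bar\xi^2}=e^{\mu\Delta_k}.$$
The law $\tilde B\propto hB$ is also a product law, and the sum equals
$$\mathbb E_B\big[h\,\big|\,|z'|=k\big]=\mathbb E_Bh\cdot\frac{\tilde B(|z'|=k)}{B(|z'|=k)}.$$
If $k\in\{0,L\}$, the ratio is $1$. Otherwise, Stirling's formula bounds the denominator below by $c/\sqrt{L\beta(1-\beta)}$. Let $V$ be the variance of $|z'|$ under $\tilde B$. Fourier inversion bounds the numerator by
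$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos\theta)}\,d\theta\le\frac C{\sqrt V}.$$

It remains to bound $V$ from below. Multiplying the odds of a Bernoulli variable by $\omega$ multiplies its variance by at least $\min\{\omega,1/\omega\}$. There are two cases.

- If $\beta\le3/4$, at least $L/4$ coordinates have $z_i=0$. For these, $\omega=(1-\mu)/(1+\mu\alpha/(1-\alpha))$, which lies in $[(1-\mu)/2,1]$.
- If $\beta>3/4$, then $\Delta_k\ge1/(16\alpha)$, and at least $3L/4$ coordinates have $z_i=1$. For these, $1\ge1/\omega\ge(1-\mu)/(1+\mu/\alpha)\ge(1-\mu)/(1+16\mu\Delta_k)$.

In both cases $V\ge c(1-\mu)L\beta(1-\beta)/(1+\mu\Delta_k)$. The ratio is therefore at most $Ce^{\mu\Delta_k}/\sqrt{1-\mu}$. ∎

**Proposition B.2.** *The following hold even if $\mathcal D$ is known to be permutation invariant.*

*(a) If $R>0$ and some window has $\operatorname{len}(W)^2\le R$ and $\deg_\delta(F;W)>KR$, then $n^*(F,\delta)\ge ce^R$.*

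*(b) If $d=\deg_\delta(F;[0,L])>K\Lambda^2$, then $n^*(F,\delta)\ge c\,(d/(K\Lambda^2))^{d/2}$.*

*Proof.* Let $r=\deg_\delta(F;W)\ge1$, where $W=[0,L]$ in (b). By duality between $\ell_\infty$ and $\ell_1$, some signed measure on $W\cap\mathbb Z$ of $\ell_1$ norm $1$ annihilates all polynomials of degree below $r$ and integrates $F$ to more than $\delta$.

Doubling its positive and negative parts gives probability vectors $\pi,\pi'$. Their moments of order below $r$ agree, and their means of $F$ differ by more than $2\delta$. A successful estimator distinguishes $f_\pi$ from $f_{\pi'}$, so
$$n^*\cdot\mathrm{TV}(f_\pi,f_{\pi'})\ge1/2.$$

Let $v=(q-p)/(p_\alpha\sqrt{I(\alpha)})$ and $\lambda=\lambda(\alpha)$. The products $v_S=\prod_{i\in S}v(x_i)$ are orthonormal under $p_\alpha^{\otimes L}$. Relative to this law, a review with pattern $z$ has density $\prod_i(1+\sqrt\lambda\,\xi_iv(x_i))$. Hence
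$$f_k/p_\alpha^{\otimes L}=\sum_S\lambda^{|S|/2}\kappa_{|S|}(k)\,v_S.$$
The terms with $|S|<r$ cancel in $f_\pi-f_{\pi'}$. By Cauchy–Schwarz, the triangle inequality and Lemma B.1, for any $\lambda\le\mu<1$,
$$\mathrm{TV}(f_\pi,f_{\pi'})^2\le\max_{k\in W\cap\mathbb Z}\sum_{j\ge r}\lambda^j\binom Lj\kappa_j(k)^2\le\frac{C(\lambda/\mu)^r}{\sqrt{1-\mu}}\max_{k\in W\cap\mathbb Z}e^{2\mu\Delta_k}.\tag{1}$$

(a) Write $W=[t-s,t+s]$ and take $\alpha=t/L$. Since $s\le t^*$, Lemma A.1(c) gives $2s^2/\sigma(t)^2\le R$. Thus $\lambda\Delta_k=(k-t)^2/\sigma(t)^2\le R/2$ on $W$.

Take $\mu=2\lambda/(1+\tau)\le2\tau/(1+\tau)<1$. Then $(\lambda/\mu)^r\le e^{-(1-\tau)KR/2}=e^{-4R}$ and $2\mu\Delta_k\le2R$. So (1) is at most $Ce^{-2R}$.

(b) Take $\alpha=1/2$ and $\mu=d/(2L)\le1/2$. Then $\Delta_k\le L$. Also $L\lambda\le\Lambda^2/2$, so $\lambda/\mu\le\Lambda^2/d<1$. Hence (1) is at most $C(e\Lambda^2/d)^d$, and $e<K$. ∎

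*Proof of the lower bound in Theorem 4.1.* Let $R=R(F,\delta)$. Either $R-1<\log(1/\delta)$, or minimality lets us apply Proposition B.2(a) with $R-1$. In both cases $R\le\log(n^*/\delta)+C$. Part (b) bounds the second term of $\Gamma$ by $2\log n^*+C$. The additive constants are absorbed because $\log(n^*/\delta)>1$. ∎

## C Upper Bound on the Sample Size

We join the local polynomials with smooth steps and estimate each piece without bias. The variance of a piece will decay away from its window, so the number of windows does not enter the bound.

**Lemma C.1.** *Let $0<t<L$, and let $G$ be entire and real on $[0,L]$. There is a function $\hat G$ of one review such that, whenever $|z|=k$, we have $\mathbb E_z\hat G=G(k)$ and*
$$\mathbb E_z\hat G^2\le\sum_{j\ge0}\frac{(\sigma(t)^2w_t(k))^j}{j!}\max_{x\in[0,L],\,|x-k|\le j}G^{(j)}(x)^2.\tag{2}$$
*If $\theta>0$ and $|G(k+h)|\le Be^{\theta|h|}$ for all $h\in\mathbb C$, then*
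$$\mathbb E_z\hat G^2\le B^2\exp\big(e^{2\theta+2}\theta^2\sigma(t)^2w_t(k)\big).\tag{3}$$

*Proof.* Put $\alpha=t/L$ and
$$\psi=\alpha+\frac{q-p}{p_\alpha I(\alpha)}.$$
Then $\mathbb E_P\psi=0$ and $\mathbb E_Q\psi=1$. The variance of $\psi$ under $p_\alpha$ is $1/I(\alpha)$. So its variances $v_0,v_1$ under $P,Q$ satisfy $(L-t)v_0+tv_1\le\sigma(t)^2$. It follows that
$$\sum_iv_{z_i}=(L-k)v_0+kv_1\le\sigma(t)^2w_t(k).$$

Let $\tilde G$ be the multilinear extension of $z\mapsto G(|z|)$, and set $\hat G=\tilde G(\psi(X_1),\dots,\psi(X_L))$. Expand about $z$ in the independent centered variables $\psi(X_i)-z_i$. This gives unbiasedness and
$$\mathbb E_z\hat G^2=\sum_S(\partial_S\tilde G(z))^2\prod_{i\in S}v_{z_i}.$$
For $|S|=j$, the coefficient $\partial_S\tilde G(z)$ is a $j$-th finite difference of $G$ over $j+1$ consecutive integers in $[0,L]$, one of which is $k$. It therefore equals $G^{(j)}(x)$ for some $x\in[0,L]$ with $|x-k|\le j$. Also $\sum_{|S|=j}\prod_{i\in S}v_{z_i}\le(\sum_iv_{z_i})^j/j!$. This proves (2).

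For $j\ge1$, Cauchy's estimate on the circle of radius $j/\theta$ about $x$ gives $|G^{(j)}(x)|\le B(\theta e^{\theta+1})^j$. Substituting into (2) proves (3). ∎

**Lemma C.2.** *Let $A$ be a polynomial of degree $r\ge1$ with $|A|\le2$ at the integers $x_0,\dots,x_0+Y$, where $Y\ge r$. Then for all $\zeta\in\mathbb C$,*
$$|A(\zeta)|\le2\big(4e(1+|\zeta-x_0|/Y)\big)^r.$$

*Proof.* Interpolate at $x_0+ih$ for $0\le i\le r$, where $h=\lfloor Y/r\rfloor\ge Y/(2r)$. Lagrange's formula gives $|A(\zeta)|\le2(|\zeta-x_0|+Y)^r\,2^r/(h^rr!)$. Now use $r!\ge(r/e)^r$. ∎

The noise factor $w_t(k)$ in (3) grows away from $t$. To offset it, we need a step whose growth rate in the complex plane falls like $w_t(k)^{-1/2}$. A square-root change of variable provides one.

**Lemma C.3.** *Let $0<t<L$, let $0<s\le10t^*$, and let $N\ge1$ be an integer. Put $\rho(x)=1+|x-t|/s$. There is an entire function $\Phi$, mapping $[0,L]$ into $[0,1]$, such that for all $x\in[0,L]$ and $h\in\mathbb C$,*
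$$|\Phi(x)-\mathbf 1\{x>t\}|\le(9\rho(x))^{-N}\quad\text{if }|x-t|\ge s/10,\tag{4}$$
$$|\Phi(x+h)-\mathbf 1\{x>t\}|\le C^N\rho(x)^{-N}\exp\Big(\frac{CN|h|}{s\sqrt{w_t(x)}}\Big).\tag{5}$$
*Here $C$ is absolute.*

*Proof.* Let $M=2N+2$. Let $\Psi$ be the distribution function of the density proportional to $(\sin v/v)^M$, extended to an entire function. The normalizing integral is at least $M^{-1/2}$, as one sees by integrating over $|v|\le M^{-1/2}$. Hence for real $v$,
$$|\Psi(v)-\mathbf 1\{v>0\}|\le\min\{1,|v|^{1-M}\}.\tag{6}$$
We have $|\sin\zeta/\zeta|\le2e^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$ and $1+|v|\le(1+|v+\eta|)e^{|\eta|}$. Integrating $\Psi'$ along a segment then gives, for real $v$ and complex $\eta$,
$$|\Psi(v+\eta)-\mathbf 1\{v>0\}|\le C^M(1+|v|)^{1-M}e^{3M|\eta|}.\tag{7}$$

Suppose first that $t\le L/2$. Put $\omega=300\sqrt t/s$ and
$$\Phi(\zeta)=\Psi\big(\omega(\sqrt{\zeta+t}-\sqrt{2t})\big)+\Psi\big(\omega(-\sqrt{\zeta+t}-\sqrt{2t})\big).$$
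This is even in the square root, so it is entire in $\zeta$.

Fix $x\in[0,L]$ and write $U=\sqrt{x+t}$, $w=w_t(x)$ and $\rho=\rho(x)$. Let $v_1,v_2$ be the two arguments of $\Psi$ at $x$. Then $v_2\le-|v_1|$, and $v_1>0$ exactly when $x>t$. Since $\Psi(-v)=1-\Psi(v)$, we get $0\le\Phi(x)\le1$.

We have $tw/2\le U^2\le2tw$ and $w\le10\rho$. Therefore
$$|v_1|=\frac{\omega|x-t|}{U+\sqrt{2t}}\ge\frac{300(\rho-1)}{\sqrt{80\rho}}.$$
If $\rho\ge1.1$, this is at least $3\sqrt\rho$, and (6) gives (4). In all cases $1+|v_1|\ge\sqrt\rho/2$.

Choose the square root $U'$ of $x+h+t$ with nonnegative real part. Then
$$\omega|U'-U|\le\frac{\omega|h|}{U}\le\frac{300\sqrt2\,|h|}{s\sqrt w}.$$
Applying (7) to both terms gives (5).

For $t>L/2$, take $1-\Phi(L-\zeta)$, with $\Phi$ built for $L-t$. The indicator changes only at $x=t$, where $\rho=1$ and (5) holds after enlarging $C$. ∎

**Proposition C.4.** *For $0<\varepsilon\le1/3$ there is a function $g$ of one review such that, for every $z$,*
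$$|\mathbb E_zg-F(|z|)|\le4\varepsilon,\qquad\mathbb E_zg^2\le\exp(C\,\Gamma(F,\varepsilon)).$$

*Proof.* Let $R=R(F,\varepsilon)$ and $d=\deg_\varepsilon(F;[0,L])$.

**Case 1: $R\ge\Lambda^2$.** The definition of $R$ applies to the window $[0,L]$, so $d\le KR$. Let $A$ be an approximating polynomial of degree $d$. By Lemma C.2, or trivially if $d=0$, we have $|A(\zeta)|\le2(12e)^d$ for $|\zeta|\le2L$. Hence $|A^{(j)}|\le2(12e)^dj!/L^j$ on $[0,L]$.

Take $g=\hat A$ with $t=L/2$. Since $\sigma(t)^2w_t(k)\le8L^2/\Lambda^2$, the bound (2) gives
$$\mathbb E_zg^2\le4(12e)^{2d}(d+1)\max\{1,8d/\Lambda^2\}^d\le\exp(C\,\Gamma(F,\varepsilon)).$$

**Case 2: $R<\Lambda^2$.**

*The grid.* Divide $[0,L]$ into $J=\lceil4\Lambda/\sqrt R\rceil$ cells $[t_{j-1},t_j]$ of equal Fisher length. This length lies in $[\sqrt R/5,\sqrt R/4]$. For each interior point $t_l$, with $1\le l<J$, put
$$s_l=\sqrt R\,\sigma(t_l),\qquad\rho_l(x)=1+|x-t_l|/s_l,\qquad w_l=w_{t_l}.$$
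If $i$ whole cells lie between $x$ and $t_l$, Lemma A.1(c) gives $|x-t_l|\ge is_l/10$. Together with $\sigma(t_l)^2\ge t_l^*/2$, this yields
$$t_l^*\ge s_l/10,\qquad s_l\ge R/20,\qquad w_l\le10\rho_l,\qquad\sum_l\rho_l(x)^{-2}\le C.\tag{8}$$

If a cell adjacent to $t_l$ has ordinary length $us_l$, Lemma A.1(c) gives $u/\sqrt{1+10u}\le1/4$. So $1/10\le u\le1$. It follows that $s_l$ and $t_l^*$ change by a factor of at most $11$ between consecutive interior points. Consequently $\rho_l(x)$ and $w_l(x)$ change by at most an absolute constant factor.

*The polynomials.* Let $W_j$ be the union of cell $j$ and its neighbors. Then $\operatorname{len}(W_j)^2\le R$. Let $A_j$ be a polynomial of least degree within $\varepsilon$ of $F$ on $W_j\cap\mathbb Z$, taking $A_j=0$ if this set is empty. Its degree is at most $KR$.

If $A_j$ is nonconstant, its degree is less than the number of integers in $W_j$, and these integers span at least a third of $W_j$. So Lemma C.2 applies. For any interior endpoint $t_l$ of cell $j$, and an absolute constant $C_0\ge1$, it gives
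$$|A_j(x+h)|\le2\Big(C_0\Big(\rho_l(x)+\frac{|h|}{s_l}\Big)\Big)^{KR}\le2(C_0\rho_l(x))^{KR}\exp\Big(\frac{\sqrt{10}\,KR|h|}{s_l\sqrt{w_l(x)}}\Big).\tag{9}$$
The same bound holds when $A_j$ is constant.

*The estimator.* Let $N=\lceil C_1KR\rceil$, where $C_1\ge2$ is a large absolute constant. Let $\Phi_l$ be the step of Lemma C.3 for $(t_l,s_l,N)$, and set $\Phi_0=1$ and $\Phi_J=0$. Define
$$G_j=(\Phi_{j-1}-\Phi_j)A_j,\qquad g=\sum_{j=1}^J\hat G_j,$$
where $\hat G_j$ comes from Lemma C.1 with $t=t_{\min\{j,J-1\}}$.

*Bias.* Let $k=|z|$ lie in cell $i$. The differences $\Phi_{j-1}-\Phi_j$ sum to $1$, so
$$\mathbb E_zg-F(k)=\sum_j\big(\Phi_{j-1}(k)-\Phi_j(k)\big)\big(A_j(k)-F(k)\big).$$
If $|j-i|\le1$, then $k\in W_j$. These terms contribute at most $3\varepsilon$ in absolute value.

For every other $j$, a whole cell separates $k$ from both endpoints of cell $j$. So (4) applies at its interior endpoints, and the indicators cancel. By (8) and (9), these terms contribute at most
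$$6\,C_0^{KR}\,9^{-N}\sum_l\rho_l(k)^{KR-N}\le e^{-R}\le\varepsilon,$$
provided $C_1$ is large enough.

*Second moment.* Fix $j$ and let $l=\min\{j,J-1\}$. If $k$ lies outside cell $j$, the indicators in (5) cancel in $\Phi_{j-1}-\Phi_j$. If $k$ lies inside, their difference is at most $1\le2^N\rho_l(k)^{-N}$. Combining (5), (9) and the comparability of consecutive scales gives
$$|G_j(k+h)|\le e^{CR}\rho_l(k)^{-2}e^{\theta|h|},\qquad\theta=\frac{CR}{s_l\sqrt{w_l(k)}}.$$
By (8), $\theta\le C$. By the definition of $s_l$, we have $\theta^2\sigma(t_l)^2w_l(k)\le CR$. So (3) gives
$$(\mathbb E_z\hat G_j^2)^{1/2}\le e^{CR}\rho_l(k)^{-2}.$$
Minkowski's inequality and (8) now give $\mathbb E_zg^2\le e^{CR}$. ∎

*Proof of the upper bound in Theorem 4.1.* Take $\varepsilon=\delta/8$ and average $g$ over the reviews. The bias is at most $\delta/2$. By Chebyshev's inequality, $n=\lceil16\delta^{-2}e^{C\Gamma(F,\delta/8)}\rceil$ suffices. Finally, $\Gamma(F,\delta/8)\ge\log(8/\delta)$. ∎

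## D Analysis of the MLE

*Proof of Theorem 4.2.* We use the standard bracketing argument (Wong & Shen, 1995). Permute the sentences of each review uniformly at random. This leaves $\mathcal L$ unchanged, and the permuted reviews have density $f_\pi$. Write $\mathsf h(\nu,\nu')=\|\sqrt{f_\nu}-\sqrt{f_{\nu'}}\|_2$.

Round each entry of a probability vector up to a multiple of $1/(n(L+1))$. There are at most $(n(L+1)+1)^{L+1}$ resulting vectors $\nu$, each of mass at most $1+1/n$. For each one, Markov's inequality gives
$$\Pr\big(\mathcal L(\nu)\ge\mathcal L(\pi)\big)\le\Big(\int\sqrt{f_\nu f_\pi}\Big)^n\le\exp\Big(\frac{1-n\,\mathsf h(\nu,\pi)^2}2\Big).$$
The rounding $\nu$ of $\hat\pi$ satisfies $\mathcal L(\nu)\ge\mathcal L(\pi)$ and $\mathsf h(\nu,\hat\pi)^2\le1/n$. A union bound therefore shows that, with probability at least $3/4$,
$$\mathsf h(\hat\pi,\pi)^2\le CL\log(2nL)/n.$$

This event does not depend on $F$ or $\delta$. On it, take $g$ from Proposition C.4 with $\varepsilon=\delta/16$. By Cauchy–Schwarz,
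$$\Big|\sum_k(\hat\pi_k-\pi_k)F(k)\Big|\le\frac\delta2+\Big|\int g\,(f_{\hat\pi}-f_\pi)\Big|\le\frac\delta2+2\,\mathsf h(\hat\pi,\pi)\max_z(\mathbb E_zg^2)^{1/2}.$$
The assumption on $n$ makes the last term at most $\delta/2$. ∎

## E Cutoffs and Policies

We use four published facts. All their constants are absolute.

- **(D1)** (Paturi, 1992; de Wolf, 2008.) Let $m\ge1$ and $Y\ge2m$ be integers. Let $F$ be $\{0,1\}$-valued with $F(m-1)\ne F(m)=\dots=F(Y)$. For $\delta\le1/3$,
$$\deg_\delta(F;[0,Y])\asymp\min\Big\{Y,\sqrt{Y(m+\log(1/\delta))}\Big\}.$$
The cited theorems cover $\delta\ge2^{-Y}$. Smaller $\delta$ follows from monotonicity and interpolation.
- **(D2)** (Nayak & Wu, 1999.) If $F:\{0,\dots,2h\}\to[0,1]$ has $F(h)=0$ and $F(h+b)=1$, with $1\le b\le h/2$, then $\deg_{1/3}(F;[0,2h])\ge ch/b$.
- **(D3)** (Nisan & Szegedy, 1994.) If $F:\{0,\dots,Y\}\to[0,1]$ has $|F(1)-F(0)|=1$, then $\deg_{1/3}(F;[0,Y])\ge c\sqrt Y$.
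- **(D4)** (Jackson's theorem.) A $(1/b)$-Lipschitz function on an interval of ordinary length $Y$ is uniformly within $CY/(br)$ of a polynomial of degree at most $r$, for every integer $r\ge1$.

Below, $\eta>0$ is a sufficiently small constant.

### E.1 Proof of Corollary 4.3

We have $a\le L$, and $\varphi\le2$ on $(0,1/2]$. Hence $y\ge a/4$. If $y<L/2$, continuity gives $\varphi(y/L)=\sqrt{a/y}$. We will also use $\sigma(t)^{-2}=\varphi(t/L)/t$.

*Upper bound.* Let $R=\lceil C_2\sqrt{ay}\rceil$ with $C_2$ large, so that $R\ge\log(8/\delta)$. Consider a window $W$ with $\operatorname{len}(W)^2\le R$ on which $F$ is nonconstant. It meets $[0,m-1]$. Let $Y$ be its right endpoint. By (D1),
$$\deg_{\delta/8}(F;W)\le C\sqrt{a\max\{Y,8y\}}.$$
This is at most $KR$ if $Y\le8y$.

Otherwise $y<L/2$ and $W\supseteq[Y/2,Y]$, so $R\ge Y\varphi(y/L)/4$. Then $aY\le4R\sqrt{ay}\le4R^2/C_2$, and the degree is again at most $KR$. Hence $R(F,\delta/8)\le C\sqrt{ay}$.

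For the second term of $\Gamma$, (D1) gives $d\asymp\sqrt{aL}$ at both accuracies $\delta$ and $\delta/8$. Also $\Lambda^2\asymp L\varphi(1/2)$. If $y<L/2$, the term is at most
$$d^2/\Lambda^2\le Ca/\varphi(y/L)=C\sqrt{ay}.$$
If $y=L/2$, then
$$d\asymp\sqrt{ay},\qquad(d/\Lambda^2)^2\asymp\frac{a}{y\,\varphi(y/L)^2}.\tag{10}$$
In both cases Theorem 4.1 gives the claimed upper bound.

*Lower bound.* If $a/(y\varphi(y/L)^2)$ exceeds a large constant, then $y=L/2$, and (10) and Proposition B.2(b) finish the proof. It therefore suffices to show that $\log(n^*/\delta)\ge c\sqrt{ay}$.

Suppose first that $\eta y\ge4a$, and let $Y=\lfloor\eta y\rfloor\ge2a$. By Lemma A.1 and (D1),
$$\operatorname{len}([0,Y])^2\le4Y\varphi(Y/L)\le4\eta\sqrt{ay},\qquad\deg_\delta(F;[0,Y])\ge c\sqrt{\eta ay}.$$
For small $\eta$, Proposition B.2(a) applies with $R=4\eta\sqrt{ay}$.

Otherwise $\sqrt{ay}\le Ca$, and it suffices to show that $\log(n^*/\delta)\ge cm$. This is trivial if $m\le2/\eta$. If not, put $h=\lfloor\eta m\rfloor$. The window $[m-h,m+h]$ has squared Fisher length at most $32h^2/m\le32\eta h$. By (D1), the degree of $F$ there is at least $ch$. Proposition B.2(a) applies with $R=32\eta h$.

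*Special cases.* If $m=\lfloor L/2\rfloor$, then $a\asymp y\asymp L$. Lemma A.1(b) gives $\varphi(y/L)\asymp I(1/2)$, which proves the stated order.

For fixed $P,Q,m,\delta$, we have $y/L\to0$ because $\varphi>0$. So for large $L$ the answer is of order $\sqrt{ay}=a/\varphi(y/L)$.

For $\alpha\le1/2$, the integrand $\alpha(q-p)^2/p_\alpha$ is at most $|q-p|$. Dominated convergence gives $\varphi(0+)=Q(p=0)$. It also gives $I(\alpha)\to\chi^2(Q\|P)$ as $\alpha\to0$ when this divergence is finite. Solving $y\varphi(y/L)^2=a$ yields the first and third rows.

Splitting the integral at $q=2p$ shows that, for $\alpha\le1/2$,
$$\varphi(\alpha)+\alpha\asymp\mathbb E_Q\min\{1,\alpha q/p\}+\alpha.$$
Under the tail condition, $\varphi(\alpha)\asymp\alpha^\gamma$ for small $\alpha$. This gives the second row.

If $\mathrm{KL}(Q\|P)<\infty$, then
$$\varphi(\alpha)\le C\big(\sqrt\alpha+Q(q/p>\alpha^{-1/2})\big)=o\big(1/\log(1/\alpha)\big).$$
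Either $y\ge\sqrt L$, so that $\sqrt{ay}\ge L^{1/4}$, or else $\sqrt{ay}\ge a/\varphi(L^{-1/2})$. Both lower bounds are $\omega(\log L)$. ∎

### E.2 Proof of Corollary 4.4

Write $\sigma=\sigma(L/2)$ and $T=\sigma^2/b^2$. By Lemma A.1(b), a window with $\operatorname{len}(W)^2\le R$ has ordinary length at most $\sigma\sqrt{2R}$. By (D4),
$$\deg_{1/24}(F;W)\le C(1+\sqrt{RT}).$$
Hence $R(F,1/24)\le C(1+T)$. Also $d\le CL/b$, so the second term of $\Gamma$ is at most $d^2/\Lambda^2\le CT$. Theorem 4.1 gives the upper bound.

For the lower bound we may assume $T\ge4/\eta$. Let $h=\lfloor\eta Tb\rfloor$. Then $h\ge2b$, and $h\le\eta L$ because $b\,I(1/2)\ge1$. The window $[L/2-h,L/2+h]$ has squared Fisher length at most $16\eta^2T$. By (D2), the degree of $F$ there is at least $c\eta T$. Apply Proposition B.2(a) with $R=16\eta^2T$. ∎

### E.3 Proof of Theorem 4.5

In this proof, constants may depend on $P$ and $Q$.

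*Upper bound.* Let $r=\deg(H)$, and write $H(z)=\sum_{|S|\le r}c_S\prod_{i\in S}(1-2z_i)$. The monomial coefficients of $H$ are integers, so each $c_S$ lies in $2^{-r}\mathbb Z$. Parseval's identity gives $\sum_Sc_S^2\le1$, and hence $\sum_S|c_S|\le2^r$.

Replace each $z_i$ by $\psi(X_i)$, where $\psi$ is the score from Lemma C.1 with $\alpha=1/2$. The result is unbiased for $H(z)$. Each product has second moment at most $(1+8/I(1/2))^r$, so the estimator has second moment at most $C^r$. Chebyshev's inequality finishes the upper bound.

*Lower bound.* We may assume that $\operatorname{sens}(H)$ exceeds a large constant. At a point of maximum sensitivity, some $L'=\lceil\operatorname{sens}(H)/2\rceil$ sensitive coordinates share a value. Exchanging the roles of $P$ and $Q$ if necessary, assume that value is $0$. Fix all other coordinates. Their sentences then have known laws and carry no information.

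Let $F(k)$ be the average of $H$ over patterns with $k$ ones among the $L'$ free coordinates. Then $|F(1)-F(0)|=1$. Under any permutation-invariant law on these coordinates, $H$ and $F$ have the same mean.

Consider reviews of length $L'$, and let $Y=\lfloor\eta(L')^{2/3}\rfloor$. For $\alpha\le1/2$ we have $I(\alpha)\le2\chi^2(Q\|P)$. So
$$\operatorname{len}([0,Y])^2\le R:=2\chi^2(Q\|P)\,\eta^2(L')^{1/3}.$$
By (D3), $\deg_{1/3}(F;[0,Y])\ge c\sqrt\eta\,(L')^{1/3}$, which exceeds $KR$ for small $\eta$. Proposition B.2(a) gives $\log(3n^*)\ge c\operatorname{sens}(H)^{1/3}$. ∎
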